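# On the Menu Size of Near-Optimal Lottery Pricing for a Unit-Demand Buyer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many lotteries, each delivering at most one item, are needed to earn a $(1-\epsilon)$-fraction of the optimal revenue from a unit-demand buyer with $n$ independent, finitely supported values. Chen et al. showed that exact optimality can require exponentially many lotteries at support size 2. We show that $n^{O(\log(1/\epsilon))}$ lotteries always suffice at support size 2, whereas at support size 3 as many as $n^{\Omega(1/\epsilon)}$ can be necessary for small $\epsilon$ and large $n$, and $2^{\Omega(n)}$ for $\epsilon=1/n$. The exponent $1/\epsilon$ is tight up to logarithmic factors for three-point distributions with a common middle value. For identical three-point distributions the exponent is $\epsilon^{-2/3}$, again up to logarithmic factors. For arbitrary finite supports, polynomial size suffices at every fixed $\epsilon$. The degree of the polynomial is thus finite but unbounded, in contrast with the linear bound known for an additive buyer.

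**Key words.** lottery pricing, menu size, unit-demand buyer, revenue approximation

**AMS subject classification.** 68Q17

## 1. Introduction.

A seller of several items can often earn more from lotteries than from item prices. The number of lotteries on offer is a standard measure of how complicated the resulting mechanism is [HN13]. This paper determines, for several classes of distributions, how fast that number must grow as the revenue approaches the optimum.

We work in the model of Chen, Diakonikolas, Orfanou, Paparas, Sun, and Yannakakis [CDO+22]. A unit-demand buyer draws her values $\mathbf v$ for $n\ge2$ items from a finitely supported product distribution $\mathcal D=\mathcal D_1\times\dots\times\mathcal D_n$. A lottery $(\mathbf x,p)$ costs $p$ and delivers item $i$ with probability $x_i$, where $\sum_i x_i\le1$. The buyer takes her favorite lottery from a menu. Let $\mathrm{Size}(\mathcal D,\epsilon)$ be the least size of a menu that earns a $(1-\epsilon)$-fraction of the optimal revenue.

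Chen et al. gave an instance of support size 2 with $\mathrm{Size}(\mathcal D,0)=\Omega(2^n)$. Their proof characterizes the exact optima of a linear program and gives no bound at a fixed positive loss. For an *additive* buyer, Lin, Shi, and Xie [LSX26] recently proved that $n+C_\epsilon$ lotteries suffice at any fixed loss. This raises two questions:

- Fixed loss: *Do menus of linear size, or of some fixed polynomial size, also suffice for a unit-demand buyer?*
- Small loss: *Does the exponential lower bound survive a loss of $1/\mathrm{poly}(n)$?*

Our main result answers the first question negatively and the second positively, using support size 3.

**THEOREM 1.1.** *There is an absolute constant $\gamma>0$ such that, for all $0<\epsilon\le\gamma$ and $n\ge1/\epsilon$, some product distribution $\mathcal D$ over $n$ items satisfies*
$$\mathrm{Size}(\mathcal D,\epsilon)\ge(2\epsilon n)^{\gamma/\epsilon}.$$
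*All items but one are identically distributed on $\{0,1,2\}$. The remaining item has support $\{0,s\}$ for an absolute constant $s$.*

The bound is $n^{\Omega(1/\epsilon)}$ when $n\ge\epsilon^{-2}$, and $2^{\Omega(n)}$ when $\epsilon=1/n$. In particular, menus of polynomial size cannot guarantee a $1-o(1)$ fraction of the optimal revenue.

The third support value cannot be dropped, and the exponent is nearly tight for a natural class containing the instance.

**THEOREM 1.2.** *Let $0<\epsilon\le1/2$.*

1. *If every $\mathcal D_i$ has support size at most 2, then $\mathrm{Size}(\mathcal D,\epsilon)\le n^{O(\log(1/\epsilon))}$.*
2. *If $\mathsf{supp}(\mathcal D_i)\subseteq\{a_i,b,c_i\}$ with $0\le a_i<b<c_i$ for all $i$, then $\mathrm{Size}(\mathcal D,\epsilon)\le n^{O(\epsilon^{-1}\log^2(1/\epsilon))}$.*

By the first part, no instance of support size 2 needs more than quasi-polynomially many lotteries at loss $1/\mathrm{poly}(n)$.

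For identical distributions of support size 2, item pricing is exactly optimal [CDO+22, Theorem 1.2]. One more value makes optimal menus exponentially large, and a different exponent governs approximation.

**THEOREM 1.3.** *Consider i.i.d. values with support size at most 3.*

1. *There is an absolute constant $\gamma>0$ such that, for all $0<\epsilon\le\gamma$ and $n\ge\epsilon^{-2/3}$, some such $\mathcal D$ has $\mathrm{Size}(\mathcal D,\epsilon)\ge(2\epsilon^{2/3}n)^{\gamma\epsilon^{-2/3}}$.*
2. *If $0<\epsilon\le1/2$ and $n$ is large enough in terms of $\epsilon$, every such $\mathcal D$ has $\mathrm{Size}(\mathcal D,\epsilon)\le n^{O(\epsilon^{-2/3}\log^2(1/\epsilon))}$.*

We do not optimize $\gamma$, but superlinear size is needed well before the loss becomes small. Appendix B gives an i.i.d. instance in which earning 92% of the optimum takes $\Omega(n^2)$ lotteries.

Finally, the lower bounds cannot be made superpolynomial at a fixed loss, however large the supports are.

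**THEOREM 1.4.** *For every $\epsilon>0$ there is $d(\epsilon)$ such that $\mathrm{Size}(\mathcal D,\epsilon)\le n^{d(\epsilon)}$ for every finitely supported product distribution $\mathcal D$.*

### 1.1. Related work.

Hart and Nisan [HN13] introduced menu size. Strong lower bounds for approximation are known when values are correlated [HN13, DHN14]. For a unit-demand buyer with independent values, item pricing earns a constant fraction of the optimum [CMS15]. We know of no earlier superlinear lower bound at a fixed loss in this setting.

For an additive buyer, Babaioff, Gonczarowski, and Nisan [BGN17] proved a $2^{\Omega(n)}$ lower bound at loss $1/n$ and asked whether $n^{d(\epsilon)}$ lotteries suffice. The answer in [LSX26] is that degree 1 suffices. Theorems 1.1 and 1.4 answer the same question for unit-demand lotteries and separate the two settings.

Kothari et al. [KMS+19] showed that quasi-polynomially many options suffice for a unit-demand buyer if options are counted up to permutations of the items. They left the ordinary count open. Their options may also hand over a *set* of items, of which the buyer consumes the best. Our lower bounds concern the measure of [CDO+22], in which each lottery delivers at most one item and every lottery is counted. We do not claim them for either relaxation.

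### 1.2. Ideas behind the proofs.

Theorem 1.1 borrows a gadget from [CDO+22, section 4]. Items with values in $\{1,2\}$ are joined by one special item, whose presence forces the lowest type to receive a uniform lottery. We add two ingredients.

First, with different parameters we prove a robust form of this property. With about $m$ ordinary items, the seller loses $\Omega(1/m)$ unless that lottery is spread over $\Omega(m)$ of them. The proof needs no characterization of optimal menus.

Second, we use the value 0 to place the gadget on a random set $T$ of about $m$ out of $n$ items. A fixed, well-spread lottery puts much of its weight on $T$ with probability only $(O(m/n))^{\Omega(m)}$, so many lotteries are needed.

In Theorem 1.3 a rare high value makes the seller pay for the largest probability with which each item appears in a cheap lottery. Near-optimality forces the sum of these probabilities over $T$ to concentrate, which again forces spread.

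The upper bounds for small supports either discard atypical valuations or exhibit an explicit menu. Theorem 1.4 rests on a decoupling lemma that lets the seller replace the small entries of a lottery by a cash adjustment and a lottery over a few items. That proof also uses the known device of discounting prices before rounding [DW12, HN13, DHN14]. Its treatment of very high values follows [BGN17, KMS+19, LSX26], where the interaction between high values and cheap allocation probabilities already appears.

**Organization.** Section 2 collects definitions and three lemmas. Section 3 proves the upper bounds of Theorems 1.2 and 1.3. Sections 4 and 5 prove the lower bounds of Theorems 1.1 and 1.3. Appendix A proves Theorem 1.4, and Appendix B gives the 92% example.

## 2. Preliminaries.

### 2.1. Problem definitions.

A menu $M$ is a finite set of lotteries containing $(\mathbf 0,0)$. At a valuation $\mathbf v\ge\mathbf 0$, the buyer maximizes $\mathbf x\cdot\mathbf v-p$. Ties go to the higher price and then follow a fixed order. We write $\mathbf q(\mathbf v)$, $p(\mathbf v)$, and $u(\mathbf v)\ge0$ for her allocation, payment, and utility. For all $\mathbf v,\mathbf w$,
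$$u(\mathbf v)\ge u(\mathbf w)+\mathbf q(\mathbf w)\cdot(\mathbf v-\mathbf w).\tag{2.1}$$

Deleting lotteries does not change the payment of a buyer whose choice is kept. In particular, deleting those with negative prices lowers no payment, so we assume prices are nonnegative.

Let $\mathrm{Rev}(M)=\mathbb E\,p(\mathbf v)$, and let $\mathrm{OPT}$ be its maximum. Put $V=\max_iv_i$ and $W=\mathbb E V$. The *deficit* at $\mathbf v$ is
$$V-p(\mathbf v)=u(\mathbf v)+\big(V-\mathbf q(\mathbf v)\cdot\mathbf v\big).\tag{2.2}$$
Both terms on the right are nonnegative. The expected deficit is $\mathrm{Def}(M)=W-\mathrm{Rev}(M)$.

We write $x(A)=\sum_{i\in A}x_i$ and $\mathbf 1_A$ for the indicator vector of $A$. A *$\pi$-random* subset contains each element independently with probability $\pi$.

We use standard probabilistic inequalities, all of which can be found in [BLM13]. The Chernoff bounds state that a sum $Y$ of independent $[0,1]$-valued variables with mean $\mu$ satisfies, for $y>0$,
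$$\Pr[Y\ge y]\le(e\mu/y)^y\quad\text{and}\quad\Pr[Y\le\mu-y]\le e^{-y^2/(2\mu)}.$$

### 2.2. Counting and pruning lotteries.

For real $k>0$, call an allocation $\mathbf x$ *$k$-spread on $T$* if $\sum_{i\in T}\min(x_i,1/k)\ge1/2$.

**LEMMA 2.1.** *Let $T\subseteq[n]$ be $\pi$-random. If with probability at least $1/2$ some lottery of $M$ is $k$-spread on $T$, then $|M|\ge\frac12(2e\pi)^{-k/2}$.*

*Proof.* For fixed $\mathbf x$, the sum $\sum_{i\in T}\min(kx_i,1)$ has mean at most $k\pi$. It reaches $k/2$ with probability at most $(2e\pi)^{k/2}$. Take a union bound over $M$. ∎

**LEMMA 2.2.** *Let $N$ count the items with $v_i>\theta_i$, for fixed thresholds $\theta_i$. If $f\ge0$ is nondecreasing, then $\mathbb E[Vf(N)]\le W\cdot\mathbb Ef(N+1)$.*

*Proof.* Let $I$ be the first index attaining $V$, and let $N_{-i}$ be the count without item $i$. Given $v_i$, the indicator of $I=i$ is nonincreasing in the other values, while $f(N_{-i}+1)$ is nondecreasing in them. By Harris's inequality, two such functions of independent variables have nonpositive covariance. Hence
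$$\mathbb E[Vf(N)]\le\sum_i\mathbb E\big[v_i\mathbf 1_{I=i}\big]\,\mathbb Ef(N_{-i}+1)\le W\cdot\mathbb Ef(N+1).\qquad∎$$

**LEMMA 2.3.** *Suppose each $v_i$ is at least $a_i$ and takes at most two values above $a_i$. Let $N$ count the items with $v_i>a_i$, and let $L\ge6\,\mathbb EN$ be a positive integer. Then some menu of size at most $(2n+1)^L+1$ earns at least $\mathrm{OPT}-2^{-L}W$.*

*Proof.* At most $(2n+1)^L$ valuations have $N\le L$. From an optimal menu, keep their choices and the empty lottery. By Lemma 2.2, the revenue lost is at most $W\Pr[N\ge L]\le(e/6)^LW$. ∎

## 3. Distributions with support $\{a_i,b_i\}$ or $\{a_i,b,c_i\}$.

In this section $\epsilon$ is below a small absolute constant and $\ell=\lceil\log_2(1/\epsilon)\rceil$. We construct menus that earn $(1-O(\epsilon))\mathrm{OPT}$. Dividing $\epsilon$ by a constant gives the stated bounds.

### 3.1. Support size 2.

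*Proof of Theorem 1.2(1).* Let $v_i\in\{a_i,b_i\}$ with $a_i<b_i$, and order the items so that $b_1\ge\dots\ge b_n$. Pricing every item at $b_i$ earns the expected largest realized high value. Offering one item at its low value earns $\max_ia_i$. Thus $W\le2\,\mathrm{OPT}$.

If $\sum_i\Pr[v_i=b_i]<\ell$, apply Lemma 2.3 with $L=6\ell$. Otherwise, let $j$ be the first index with $\sum_{i\le j}\Pr[v_i=b_i]\ge\ell$. We show that the first $j$ items alone yield revenue at least $(1-2\epsilon)\mathrm{OPT}$. Lemma 2.3, applied to these items with $L=6(\ell+1)$, then finishes the proof.

Take an optimal menu $M$. Fix values $\mathbf w$ for the items after $j$ such that the conditional revenue is at least $\mathrm{OPT}$. For each $(\mathbf x,p)\in M$ and $i\le j$, offer the allocation $\mathbf x|_{[j]}+(1-x([j]))\mathbf e_i$ at price
$$p+(1-x([j]))\,b_i-\sum_{h>j}x_hw_h\ \ge\ p.$$
At a valuation $\mathbf v$ of the first $j$ items, its utility is at most that of $(\mathbf x,p)$ at $(\mathbf v,\mathbf w)$, with equality if $v_i=b_i$. So every $\mathbf v$ with a high coordinate pays at least what $(\mathbf v,\mathbf w)$ paid under $M$.

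The all-low valuation has probability at most $e^{-\ell}\le\epsilon$, which also shows $\mathrm{OPT}\ge(1-\epsilon)b_j$. Under $M$ it paid at most $\max(b_j,\max_ia_i)\le2\,\mathrm{OPT}$. ∎

### 3.2. A common middle value.

Let $S=\{i:v_i=c_i\}$ and $B=\{i:v_i=b\}$, with expected sizes $\mu$ and $\lambda$.

*Proof of Theorem 1.2(2).* We have $V\le\max_{i\in S}c_i+b\,\mathbf 1_{B\ne\emptyset}+\max_ia_i$, and an item pricing earns the expectation of each term. So $W\le3\,\mathrm{OPT}$. If $\mu+\lambda\ge\ell$, pricing every item at $b$ also shows $b\le2\,\mathrm{OPT}$.

*Case 1: $\mu\ge\ell$.* Price every item at $c_i$. The buyer pays $V$ unless $S=\emptyset$, so the expected deficit is at most $\epsilon b$.

*Case 2: $\mu<\ell$ and $\lambda\ge\ell^2/\epsilon$.* Choose an $(\epsilon/\ell)$-random set $A$ of items. Price its items at $b$ and the others at $c_i$. If $A\cap S=\emptyset$, no item gives positive utility, and the buyer pays $V$ unless both $S$ and $A\cap B$ are empty. Moreover, $\Pr[A\cap B=\emptyset]\le e^{-\epsilon\lambda/\ell}\le\epsilon$. By Lemma 2.2, the expected deficit, averaged over $A$, is at most
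$$\frac\epsilon\ell\,\mathbb E\big[V|S|\big]+\epsilon b\le\frac\epsilon\ell(1+\mu)W+\epsilon b=O(\epsilon)\,\mathrm{OPT}.$$

*Case 3: $\mu<\ell$ and $\lambda<\ell^2/\epsilon$.* Apply Lemma 2.3 with $L=\lceil12\ell^2/\epsilon\rceil$. ∎

### 3.3. Identical distributions.

*Proof of Theorem 1.3(2).* Let the values be $a<b<c$, and put $K=\lceil\ell^2\epsilon^{-2/3}\rceil$. Cases 1 and 2 above use only item pricings. If $\mu<\ell$ and $\lambda\le K$, apply Lemma 2.3 with $L=12K$. We may therefore assume $\mu<\ell$ and $K<\lambda<\ell^2/\epsilon$. Define
$$h=\frac{\mu}{\mu+\lambda},\qquad\beta=\Pr[S=\emptyset],\qquad\Delta_1=\beta(b-a),\qquad\Delta_2=h(c-b).$$
Since $\mathrm{OPT}\ge c(1-e^{-\mu})\ge c\mu/(1+\mu)$, we have $\Delta_2\le2\ell\,\mathrm{OPT}/K$. Consequently,
$$\frac{\ell}{\sqrt K}\,\Delta_2=O(\epsilon)\,\mathrm{OPT}.\tag{3.1}$$
We show that, up to $O(\epsilon)\mathrm{OPT}$, every menu has expected deficit at least $\min(\Delta_1,\Delta_2)$, and that small menus attain each of $\Delta_1$ and $\Delta_2$.

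*The bound for every menu.* We condition on $T=S\cup B\ne\emptyset$ and adapt the argument of [CDO+22, section 3]. Now $S$ is an $h$-random subset of $T$, and it is empty with probability $\beta_T=(1-h)^{|T|}$. Let $\mathbf x$ be the allocation bought when $S=\emptyset$. The deficit there is at least $(b-a)(1-x(T))$. For $S\ne\emptyset$ it is at least $(c-b)x(S)$, by (2.1) and (2.2). So the conditional expected deficit is at least
$$\beta_T(b-a)(1-x(T))+\Delta_2\,x(T)\ge\min(1,\beta_T/\beta)\min(\Delta_1,\Delta_2).$$
From $\beta\le e^{-\mu}$ and $\beta_T\ge e^{-|T|\mu/\lambda}$ we get
$$\mathbb E(1-\beta_T/\beta)^+\le\frac\mu\lambda\,\mathbb E(|T|-\lambda)^+\le\frac\mu\lambda\big(\mu+\sqrt{\lambda+\mu}\big)=O(\ell/\sqrt K).$$
Also $\Pr[T=\emptyset]\le e^{-K}$. The bound follows from (3.1).

*A menu for $\Delta_1$.* Price item 1 at $a$ and all others at $c$. When $v_1=a$, the deficit is at most $(b-a)\mathbf 1_{S=\emptyset}$. By symmetry and Lemma 2.2, the event $v_1>a$ contributes at most $\mathbb E[V|T|]/n\le(1+\mu+\lambda)W/n$. This is at most $\epsilon\,\mathrm{OPT}$ for $n$ large in terms of $\epsilon$.

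*A menu for $\Delta_2$.* Fix a set $A$ of $\lceil nK/\lambda\rceil$ items, so that $K\le\mathbb E|A\cap B|\le K+1$. With $k=\lfloor K-2\sqrt{K\ell}\rfloor$, we have $\Pr[|A\cap B|<k]\le\epsilon$. Offer every item at price $c$. For each $R\subseteq A$ with $1\le|R|\le k$, also offer the uniform lottery on $R$ at price $c-(c-b)|R|/k$. This menu has size $n^{O(K)}$.

Put $j=|A\cap S|$. The lottery on $R$ gives utility at most
$$(c-b)\left(\frac{|R|}k-\frac{|R\setminus S|}{|R|}\right)\le(c-b)\frac jk.$$
There are three cases.

- If $1\le j\le k$, then $R=A\cap S$ attains this bound, so the deficit is at most $(c-b)j/k$.
- If $j>k$, the buyer pays at least $b$, and the same deficit bound holds.
- If $j=0$, she pays $V$ unless $S=\emptyset$ and $|A\cap B|<k$.

The expected deficit is therefore at most
$$(c-b)\frac{\mu(K+1)}{\lambda k}+\epsilon b=\big(1+O(\ell/\sqrt K)\big)\Delta_2+\epsilon b.$$
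By (3.1), the better of the two menus earns $(1-O(\epsilon))\mathrm{OPT}$. ∎

## 4. A support-3 instance with $n^{\Omega(1/\epsilon)}$ lotteries.

We prove Theorem 1.1. For convenience, the instance has $n+1$ items, numbered $0,1,\dots,n$. Let $s=2^{24}$, and let $m\le n$ be an integer larger than a sufficiently large absolute constant.

Item 0 has value $0$ or $s$, each with probability $1/2$. Every item $i\in[n]$ has
$$\Pr[v_i=2]=\frac1n,\qquad\Pr[v_i=1]=\frac{m-1}n,\qquad\Pr[v_i=0]=1-\frac mn.$$
Let $T=\{i\in[n]:v_i\ge1\}$, $S=\{i\in[n]:v_i=2\}$, and $N=|S|$. Then $T$ is $(m/n)$-random. Given $T$, the set $S$ is a $(1/m)$-random subset of it.

### 4.1. A menu with small deficit.

**LEMMA 4.1.** *Some menu has expected deficit at most $7\sqrt s/m$.*

*Proof.* Put $z=2/m$. Offer the following lotteries, where $A$ ranges over nonempty subsets of $[n]$.

| Kind | Condition | Allocation | Price |
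|---|---|---|---|
| (a) | $\lvert A\rvert\ge m/2$ | uniform on $A$ | $1$ |
| (b) | $\lvert A\rvert\le m/2$ | uniform on $A$ | $2-z\lvert A\rvert$ |
| (c) | $\lvert A\rvert\le m/2$ | $z\mathbf 1_A+(1-z\lvert A\rvert)\mathbf e_0$ | $s-(s-1)z\lvert A\rvert$ |
| (d) | none | $\mathbf e_0$ | $s-z\sqrt s$ |

Lotteries of kinds (a), (b), and (c) give utility at most
$$\frac{|A\cap S|}{|A|},\qquad z|A|-\frac{|A\setminus S|}{|A|},\qquad z|A\cap S|,$$
respectively. Each of these is at most $zN$.

Suppose $|T|\ge m/2$ and $N\le m/2$. In each case below we name a utility-maximizing lottery, so the buyer pays at least its price.

- If $v_0=0$ and $N=0$, take (a) with $A=T$. The deficit is 0.
- If $v_0=0$ and $N\ge1$, take (b) with $A=S$. The deficit is at most $zN$.
- If $v_0=s$ and $N\le\sqrt s$, take (d). The deficit is at most $z\sqrt s$.
- If $v_0=s$ and $N>\sqrt s$, take (c) with $A=S$. The deficit is at most $szN\le z\sqrt s\,N^2$.

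In all four cases the deficit is at most $z\sqrt s(1+N^2)$. Since $\mathbb EN^2\le2$, these valuations contribute at most $6\sqrt s/m$. The others have probability at most $e^{-m/8}+(2e/m)^{m/2}$ and deficit at most $s$. They contribute at most $\sqrt s/m$ for large $m$. ∎

### 4.2. Near-optimal menus contain spread lotteries.

Put $k=2m/(s-2)$, which is at least 2 for large $m$.

**LEMMA 4.2.** *Fix any menu and any $T\subseteq[n]$ with $1\le|T|\le2m$. If $\mathbf x=\mathbf q(\mathbf 1_T)$ is not $k$-spread on $T$, then the expected deficit conditioned on $T$ is at least $1/(32k)$.*

*Proof.* Consider the valuations
$$\mathbf w=\mathbf 1_T,\qquad\mathbf w'=\mathbf w+s\mathbf e_0,\qquad\mathbf w^i=\mathbf w'+\mathbf e_i\quad(i\in T).$$
Since $(1-1/m)^{2m}\ge1/16$, the first two each have conditional probability at least $1/32$. Each $\mathbf w^i$ has conditional probability at least $1/(32m)$.

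Let $h=u(\mathbf w')$. By (2.2), the deficit is at least $1-x(T)$ at $\mathbf w$, at least $h$ at $\mathbf w'$, and at least $(s-2)q_i(\mathbf w^i)$ at $\mathbf w^i$. Two applications of (2.1) give
$$u(\mathbf w^i)\ge x_i\qquad\text{and}\qquad h\ge u(\mathbf w^i)-q_i(\mathbf w^i).$$
Hence $q_i(\mathbf w^i)\ge(x_i-h)^+$. The conditional expected deficit is thus at least $1/32$ times
$$1-x(T)+h+\frac2k\sum_{i\in T}(x_i-h)^+.\tag{4.1}$$
If $h\ge1/k$, we are done. Otherwise, since $2/k\le1$, expression (4.1) is at least
$$\frac2k\Big(1-x(T)+\sum_{i\in T}(x_i-1/k)^+\Big)=\frac2k\Big(1-\sum_{i\in T}\min(x_i,1/k)\Big)>\frac1k.\qquad∎$$

*Proof of Theorem 1.1.* Suppose $n+1\ge1/\epsilon$, and set $m=\lfloor1/(512\epsilon)\rfloor$. Let $M$ earn at least $(1-\epsilon)\mathrm{OPT}$. Since $\mathrm{OPT}\le s$, Lemma 4.1 gives
$$\mathrm{Def}(M)\le\frac{7\sqrt s}m+\frac s{512m}=\frac{61440}m.$$

Suppose $\mathbf q(\mathbf 1_T)$ is $k$-spread on $T$ with probability less than $1/2$. For large $m$ we have $\Pr[1\le|T|\le2m]\ge3/4$, so Lemma 4.2 applies with probability at least $1/4$. Then
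$$\mathrm{Def}(M)\ge\frac1{128k}=\frac{s-2}{256m}>\frac{65535}m,$$
a contradiction. Lemma 2.1 therefore yields
$$|M|\ge\frac12\Big(\frac n{2em}\Big)^{m/(s-2)}\ge\big(2\epsilon(n+1)\big)^{m/s-1}.$$
For a small enough absolute constant $\gamma$ and all $\epsilon\le\gamma$, the number $m$ is as large as required and $m/s-1\ge\gamma/\epsilon$. ∎

## 5. An instance with identical distributions.

We prove Theorem 1.3(1). The instance has parameters $m\le n/2$, $\rho\in(0,1)$, and $H>\max(2,m)$. Each item has value $H$ with probability $\alpha=\rho m/(nH)$. Conditioned on not having value $H$, it has value 1 with probability $\pi=m/n$, and value 0 otherwise.

### 5.1. Bounds on the revenue.

Let $T$ be $\pi$-random. Given a menu $M$, define
$$y_i=\max_{A\subseteq[n]}q_i(\mathbf 1_A),\qquad X=\sum_{i\in T}q_i(\mathbf 1_T),\qquad Z=y(T).$$
Note that $0\le X\le\min(1,Z)$.

**LEMMA 5.1.** *For every menu $M$ and every integer $j\ge2$,*
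$$\mathrm{Rev}(M)\le\rho m+\mathbb EX-\rho\,\mathbb EZ+n\alpha,\tag{5.1}$$
$$\mathrm{OPT}\ge(1-n\alpha)\Big(\rho m(1-1/j)+\mathbb E\min(1,|T|/j)\Big).\tag{5.2}$$

*Proof.* Valuations without a value $H$ contribute at most $\mathbb EX$. The lottery attaining $y_i$ costs at most 1. So a buyer with $v_i=H$ has utility at least $y_iH-1$ and pays at most $(1-y_i)H+1$. Multiplying by $\alpha$ and summing over $i$ gives (5.1).

For (5.2), offer $\mathbf 1_A/j$ at price $|A|/j$ for all $|A|\le j$, and offer each item at price $(1-1/j)H$. The valuation $\mathbf 1_T$ pays $\min(1,|T|/j)$. A buyer with exactly one value $H$ gets utility $H/j$ from that item and at most $(H-1)/j$ from any other choice, so she pays $(1-1/j)H$. Having no value $H$ has probability at least $1-n\alpha$, and having exactly one has probability at least $n\alpha(1-n\alpha)$. ∎

### 5.2. Concentration forces spread.

*Proof of Theorem 1.3(1).* Set $m=\lfloor\epsilon^{-2/3}/12\rfloor$, $\rho=1/2$, and $H=m^3$. Then $n\alpha=1/(2m^2)$, and we may assume $m$ is large. Inequality (5.1) becomes
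$$\mathrm{Rev}(M)\le\frac{m+1}2-\frac{\mathbb E[1-X]+\mathbb E[Z-X]}2+\frac1{2m^2}.$$
In particular, $\mathrm{OPT}\le m$. Since $|T|$ has mean $m$ and variance at most $m$, we have $\mathbb E(1-|T|/m)^+\le1/(2\sqrt m)$. So (5.2) with $j=m$ gives $\mathrm{OPT}\ge(m+1)/2-1/\sqrt m$.

Let $M$ earn at least $(1-\epsilon)\mathrm{OPT}$. As $\epsilon\,\mathrm{OPT}\le1/\sqrt m$, these bounds imply
$$\mathbb E|Z-1|\le\mathbb E[1-X]+\mathbb E[Z-X]\le5/\sqrt m.\tag{5.3}$$

Let $T'$ be an independent copy of $T$. Given $T\triangle T'$, the difference $y(T)-y(T')$ is a sum of the $y_i$, $i\in T\triangle T'$, with independent uniform signs. Khintchine's inequality $\mathbb E|\sum_i\pm a_i|\ge\frac12\|\mathbf a\|_2$ and (5.3) give
$$\mathbb E\big\|\mathbf y|_{T\triangle T'}\big\|_2\le20/\sqrt m.$$
Given $T$, Jensen's inequality bounds the expectation of $\|\mathbf y|_{T\setminus T'}\|_2$ below by $(1-\pi)\|\mathbf y|_T\|_2$. Hence $\mathbb E\|\mathbf y|_T\|_2\le40/\sqrt m$.

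By Markov's inequality and (5.3), with probability at least $1/2$ we have both $\|\mathbf y|_T\|_2\le160/\sqrt m$ and $X\ge3/4$. Put $k=m/160^2$. Since $\min(a,1/k)\ge a-ka^2/4$, on this event
$$\sum_{i\in T}\min\big(q_i(\mathbf 1_T),1/k\big)\ge X-\frac k4\big\|\mathbf y|_T\big\|_2^2\ge\frac12.$$
Lemma 2.1 gives $|M|\ge\frac12(n/(2em))^{k/2}\ge(2\epsilon^{2/3}n)^{k/2-1}$. This proves the bound for a small enough $\gamma$. ∎

Taking $\epsilon=n^{-3/2}$ shows that exactly optimal menus for i.i.d. values of support size 3 can require $2^{\Omega(n)}$ lotteries.

## 6. Conclusions.

For a unit-demand buyer with independent, finitely supported values, near-optimal lottery menus have polynomial size at every fixed loss, but the degree must grow at least as fast as $1/\epsilon$. We determined the degree up to logarithmic factors for two classes of three-point distributions. For general distributions, the $d(\epsilon)$ given by Appendix A is far larger than $1/\epsilon$, and we do not know whether it can be made polynomial in $1/\epsilon$.

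## Appendix A. Polynomial menus at every fixed loss.

### A.1. Decoupling the small entries.

The following lemma is proved by interpolation, in the style of Slepian's comparison argument.

**LEMMA A.1.** *Consider a finite family of triples $(\mathbf b,\mathbf s,r)$ that includes the zero triple. In each, $r\in\mathbb R$, and $\mathbf b,\mathbf s\ge\mathbf 0$ have disjoint supports with $|\mathsf{supp}(\mathbf b)|\le L$, $\|\mathbf s\|_\infty\le\tau$, and $\|\mathbf s\|_1\le1$, where $0<\tau L<1$. Let $F(\mathbf v,\mathbf z)=\max(\mathbf b\cdot\mathbf v+\mathbf s\cdot\mathbf z+r)$. If $\mathbf v,\mathbf z$ are independent draws from a finitely supported product distribution on $[0,1]^n$, then*
$$0\le\mathbb EF(\mathbf v,\mathbf z)-\mathbb EF(\mathbf v,\mathbf v)\le2\sqrt{\tau L}.$$

*Proof.* Fix both arguments of $F$ except for their $i$th coordinates, $a$ and $a'$. Then $F$ has the form $\phi(a,a')=\max(f(a),g(a'))$. Here $f$ is the maximum over triples with $b_i>0$ (possibly $-\infty$), and $g$ is the maximum over the rest. Both are nondecreasing, and $g$ is $\tau$-Lipschitz. For $a\ge a'$, the quantity
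$$[\phi(a',a)-\phi(a',a')]-[\phi(a,a)-\phi(a,a')]$$
lies in $[0,\tau]$, and it vanishes unless $f(a)>g(a')\ge g(0)$. Symmetrizing over independent draws $a,a'$ from the $i$th marginal gives
$$0\le\Delta_i:=\mathbb E[\phi(a,a')-\phi(a,a)]\le\tau\Pr[f(a)>g(0)].\tag{A.1}$$

Fix $\theta\in[0,1)$. For $0\le t\le1-\theta$, form $\mathbf w$ by independent choices in each coordinate. With probability $\theta$, *erase* coordinate $i$ by setting $w_i=0$. With probability $t$ set $w_i=z_i$, and otherwise set $w_i=v_i$. The polynomial $\Phi(t)=\mathbb EF(\mathbf v,\mathbf w)$ satisfies $\Phi'(t)=\sum_i\mathbb E\Delta_i\ge0$. Taking $\theta=0$ proves the lower bound.

Now take $\theta=\sqrt{\tau L}$. If $i$ is erased and $f(v_i)>g(0)$, then every maximizing triple has $b_i>0$. This can hold for at most $L$ indices at once. The erasure of $i$ is independent of the event $f(v_i)>g(0)$, so (A.1) gives $\Phi'\le\tau L/\theta=\theta$.

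Erasures never increase $F$, and they lower the value of a fixed triple by at most $\theta$ in expectation. Therefore
$$\mathbb EF(\mathbf v,\mathbf z)-\theta\le\Phi(1-\theta)\le\Phi(0)+\theta\le\mathbb EF(\mathbf v,\mathbf v)+\theta.\qquad∎$$

### A.2. Bounded values.

**LEMMA A.2.** *For every $\eta\in(0,1)$ there is $d$ with the following property. Suppose all values and all prices of $M$ lie in $[0,1]$, and every lottery of $M$ has $x_i\le y_i$ for all $i$. Then some menu of size at most $n^d$, all of whose lotteries have $x_i\le y_i+\eta$, earns at least $\mathrm{Rev}(M)-11\eta$.*

*Proof.* Let $K=\lceil\eta^{-4}\rceil$. If $n<K$, add items of value zero and drop them at the end. Let $A(\mathbf v)$ be the average of the $K$ largest values, and put $\bar A=\mathbb EA$.

The Efron–Stein inequality states that $\mathrm{Var}\,A\le\sum_i\mathbb E(A-A_i)^2$ whenever $A_i$ does not depend on $v_i$. Setting $v_i$ to zero changes $A$ by at most $1/K$, and changes it for at most $K$ indices. Hence $\mathbb E|A-\bar A|\le K^{-1/2}\le\eta^2$.

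*Choosing a threshold.* Let $\tau_j=2^{-j}\eta/K$ for $1\le j\le\lceil2\eta^{-5}\rceil$. Every allocation satisfies $\sum_j\tau_j\,|\{i:x_i>\tau_j\}|\le2$. By averaging and Markov's inequality, some $\tau=\tau_j$ has the property that the purchased lottery violates
$$\tau\,|\{i:x_i>\tau\}|\le\eta^4$$
with probability at most $\eta$. Delete all violating lotteries to obtain $M_1$, with $\mathrm{Rev}(M_1)\ge\mathrm{Rev}(M)-\eta$.

Split each allocation of $M_1$ as $\mathbf x=\mathbf b+\mathbf s$, where $\mathbf b$ holds the entries above $\tau$. For $\sigma\in\{0,\eta\}$, define
$$F_\sigma(\mathbf v,\mathbf z)=\max_{(\mathbf x,p)\in M_1}\big(\mathbf b\cdot\mathbf v+\mathbf s\cdot\mathbf z-(1-\sigma)p\big).$$
The difference $F_\eta(\mathbf v,\mathbf v)-F_0(\mathbf v,\mathbf v)$ is at least $\eta$ times the payment under $M_1$. So Lemma A.1 gives
$$\mathbb E[F_\eta(\mathbf v,\mathbf z)-F_0(\mathbf v,\mathbf z)]\ge\eta\,\mathrm{Rev}(M_1)-2\eta^2.\tag{A.2}$$

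*The new menu.* Draw $\mathbf z\sim\mathcal D$. For each $(\mathbf x,p)\in M_1$ and each set $R$ of $K$ items, offer
$$\mathbf b+\|\mathbf s\|_1\mathbf 1_R/K\qquad\text{at price}\qquad(1-\eta)p+\|\mathbf s\|_1\bar A-\mathbf s\cdot\mathbf z.$$
Round all entries and prices down to multiples of $1/Q$, where $Q=\lceil(1/\tau+K)/\eta^2\rceil$. We allow negative prices for the moment.

The best utility among the lotteries derived from $(\mathbf x,p)$ differs from its term in $F_\eta(\mathbf v,\mathbf z)$ by at most $|A(\mathbf v)-\bar A|+\eta^2$. So if the buyer's choice is derived from a lottery of price $p^*$, then
$$\eta p^*\ge F_\eta(\mathbf v,\mathbf z)-F_0(\mathbf v,\mathbf z)-2|A(\mathbf v)-\bar A|-2\eta^2.$$
By (A.2), $\mathbb Ep^*\ge\mathrm{Rev}(M_1)-6\eta$. Since $\mathbf s\cdot\mathbf z\le K\tau+\|\mathbf s\|_1A(\mathbf z)$, she pays at least
$$p^*-\eta-K\tau-|A(\mathbf z)-\bar A|-1/Q.$$
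Thus some $\mathbf z$ yields revenue at least $\mathrm{Rev}(M_1)-10\eta$.

Delete the lotteries with negative prices, and those with prices above 1, which are never bought. At most $(Q+1)(n+1)^Q$ lotteries remain, and $Q$ is bounded in terms of $\eta$. Each has $x_i\le y_i+1/K$. ∎

### A.3. Removing the bound on the values.

*Proof of Theorem 1.4.* The case $\mathrm{OPT}=0$ is trivial, so normalize $\mathrm{OPT}=1$. Uniform pricing shows $\Pr[V\ge t]\le1/t$. Hence $\sum_i\Pr[v_i>t]\le-\ln(1-1/t)\le2/t$ for $t\ge2$.

Fix a small $\delta>0$ and an optimal menu. For some integer $0\le j<\lceil1/\delta\rceil$, the thresholds
$$P_1=\delta^{-4j},\qquad P_2=P_1/\delta,\qquad P_3=P_1/\delta^3,\qquad P_4=P_1/\delta^4$$
are such that payments in $(P_1,P_4]$ contribute at most $\delta$ to the revenue. Let $R_0$ be the contribution of payments at most $P_1$, and $R_1$ that of payments above $P_4$. Then $R_0+R_1\ge1-\delta$.

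Let $M_0$ consist of the lotteries priced at most $P_1$, and let $y_i$ be the largest $x_i$ in $M_0$. Let $r_i=\max_{t\ge P_3}t\Pr[v_i\ge t]$, attained at $t_i$. Pricing each item at $t_i$ earns at least $(1-1/P_3)\sum_ir_i$, so $\sum_ir_i\le2$.

*Bounding $R_1$.* Fix $i$ and $\mathbf v_{-i}$, and let $Y_i=\max_{h\ne i}v_h$. The step function $\xi(a)=q_i(a,\mathbf v_{-i})$ is nondecreasing and is a subgradient of $u(\cdot,\mathbf v_{-i})$. Put $\zeta=(\xi-\xi(P_3))^+$. For $v_i\ge P_3$,
$$p(\mathbf v)\le Y_i+v_i\xi(v_i)-\int_0^{v_i}\xi\le Y_i+P_3+\Pi_i,\qquad\text{where }\ \Pi_i=v_i\zeta(v_i)-\int_0^{v_i}\zeta.$$
Decomposing $\zeta$ into its jumps expresses $\Pi_i\ge0$ as the payment under a mixture of posted prices. These prices are at least $P_3$ and have total weight at most $1-\xi(P_3)$. So the expectation of $\Pi_i$ over $v_i$ is at most $(1-\xi(P_3))r_i$.

Next, $P_3\,\xi(P_3)+Y_i\ge u(P_3,\mathbf v_{-i})\ge y_iP_3-P_1$. Therefore $\xi(P_3)\ge y_i-2\delta^2$ unless $Y_i>P_2$, an event of probability at most $\delta$. It follows that $\mathbb E\Pi_i\le(1-y_i+O(\delta))r_i$.

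Let $V_2$ be the second largest value. By independence and a union bound over the top item,
$$\mathbb E\big[(P_3+V_2)\mathbf 1_{V>P_4}\big]\le\delta+\int_0^\infty\frac{2\min(1,1/t)}{\max(t,P_4)}\,dt=O(\delta).$$
A payment above $P_4$ requires $V>P_4$. Applying the bound on $p(\mathbf v)$ to a top item gives
$$R_1\le\sum_i(1-y_i)r_i+O(\delta).\tag{A.3}$$

*The small menu.* Conditioned on $V\le P_2$, the values remain independent. The menu $M_0$ collects at least $R_0-P_1/P_2=R_0-\delta$ on this event. Apply Lemma A.2 to the conditional distribution, after dividing values and prices by $P_2$, with $\eta=\delta/P_2$. We obtain a menu $M'$ with $x_i\le y_i+\delta$ that collects at least $R_0-O(\delta)$ on the same event. Its size is at most $n^{d}$, with $d$ bounded in terms of $\delta$.

For each $i$ with $y_i\le1-3\delta$, add item $i$ at price $(1-y_i-2\delta)t_i$. These prices exceed $P_2$, so buyers with $V\le P_2$ are unaffected. If $v_i\ge t_i$ and $Y_i\le P_2$, the new offer for $i$ gives utility at least
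$$(y_i+2\delta)v_i>(y_i+\delta)v_i+P_2,$$
so it beats every other lottery. These events are disjoint, and each has probability at least $(1-\delta)\Pr[v_i\ge t_i]$. Together they contribute at least $\sum_i(1-y_i)r_i-O(\delta)$.

By (A.3), the total revenue is at least $R_0+R_1-O(\delta)=1-O(\delta)$. Take $\delta$ to be a small multiple of $\epsilon$. ∎

## Appendix B. An instance where 92% of the optimum needs quadratically many lotteries.

**PROPOSITION B.1.** *For the instance of section 5 with $m=2$, $\rho=1/3$, and $H=1000$, we have $\mathrm{Size}(\mathcal D,0.08)>10^{-6}n^2$ for all large $n$.*

*Proof.* Here $n\alpha=1/1500$, and $|T|$ converges in distribution to a Poisson variable of mean 2. Inequality (5.2) with $j=2$ gives
$$\mathrm{OPT}\ge\big(1-\tfrac1{1500}\big)\big(\tfrac43-2e^{-2}\big)-o(1)>1.06.$$

Let $|M|\le10^{-6}n^2$. For a fixed allocation $\mathbf x$,
$$\Big(x(T)-\max_{i\in T}x_i\Big)^2\le\sum_{i,h\in T,\ i\ne h}x_ix_h,$$
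where an empty maximum is 0. The right side has expectation at most $\pi^2$. Summing over $M$ and applying the Cauchy–Schwarz inequality yields
$$\mathbb EX\le\mathbb E\max_{i\in T}y_i+\pi\sqrt{|M|}\le\mathbb E\max_{i\in T}y_i+0.002.$$
With $a(t)=\pi\,|\{i:y_i>t\}|$, we also have
$$\mathbb E\max_{i\in T}y_i-\frac{\mathbb EZ}3=\int_0^1\Big(1-e^{-a(t)}-\frac{a(t)}3\Big)dt+O(1/n)\le\frac{2-\ln3}3+O(1/n).$$
By (5.1),
$$\mathrm{Rev}(M)\le\frac23+\frac{2-\ln3}3+0.002+\frac1{1500}+o(1)<0.97<0.92\,\mathrm{OPT}.\qquad∎$$
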